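# MESH-INDEPENDENT CONVERGENCE OF OPTIMIZATION-BASED DOMAIN DECOMPOSITION ON SHAPE-REGULAR NONMATCHING GRIDS UNDER A VALENCE CONDITION OF SHARP ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Gunzburger proved a quasi-optimal error estimate and mesh-independent geometric convergence for a gradient method that couples finite element solvers on two subdomains with nonmatching grids. Their proof uses a global inverse inequality. Later results on the $L^2$ projection allow it to be replaced by a limit on the grading of the grids. We consider the same scalar model problem on polyhedral subdomains, with Lagrange elements of any degree $k$ on shape-regular simplicial grids, and prove both results with no such limit. In two dimensions nothing more is assumed. In three dimensions it suffices that at most $\max\{42,\,[(k+1)(k+2)/16]^4\}$ interface triangles meet at each vertex. The constants may depend on $k$ and on the shape regularity. The order $k^8$ of this valence bound is sharp: for every $k$, each of the two results fails on a shape-regular family whose interface valence is $O(k^8)$.

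**Key words.** domain decomposition, nonoverlapping subdomains, optimization, gradient method, nonmatching grids, graded meshes, $L^2$ projection

**AMS subject classifications.** 65N55, 65N30, 65N12, 65K10

## 1. Introduction

When the parts of a physical system are simulated by separate codes, each code usually brings its own grid. Optimization-based domain decomposition couples such codes by treating the interface data as a control and minimizing the mismatch of the subdomain solutions.

Du and Gunzburger [8] analyzed gradient methods for this minimization. Their main discrete results, Theorems 3.4 and 3.6 of [8], concern a Neumann control taken from the trace space of one of the grids. They state that the coupled solution is quasi-optimal and that the gradient iteration converges geometrically at a mesh-independent rate. Both rest on the $H^{1/2}$ stability of the $L^2$ projection onto the trace space. In [8] this stability is obtained, for small mesh sizes, from $H^2$ regularity and a global inverse inequality. The latter in effect confines the theory to quasi-uniform interface grids.

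Much more is now known about the $L^2$ projection. Bramble, Pasciak, and Steinbach [4] and Steinbach [15] give stability criteria in terms of weighted local mass matrices. Crouzeix and Thomée [5], Bank and Yserentant [2], and Diening, Storn, and Tscherpel [7] use the decay of the projection; see [6] for hybrid meshes. These criteria all limit how fast the element size may change. The criterion of [5] for triangulations also limits the number of triangles in successive layers.

The estimates of [7], which cover every degree $k$, give the bound needed here on a surface provided that a mesh size function changes between touching triangles by a factor less than
$$\left(\frac{\sqrt{2k+2}+\sqrt k}{\sqrt{2k+2}-\sqrt k}\right)^2 .$$
This number is $9$ for $k=1$ and is below $34$ for all $k$. In their study of the same coupling for elasticity, Gustafsson, Råback, and Videman [10] take the required weighted bound as a hypothesis. Dual multiplier spaces [11, 18] avoid the difficulty, but they change the discrete problem.

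We keep the discrete problem and the iteration of [8]. We show that the limit on the grading can be replaced by a bound on the *valence*, that is, the number of interface triangles at a vertex. We also determine the order in $k$ of the largest valence that can be allowed.

Section 2 describes the algorithm. Section 3 establishes the stability of the projections, and section 4 deduces the error estimate and the convergence theorem. Section 5 shows that the valence condition has the right order.

### 1.1. The model problem

Let $\Omega\subset\mathbf R^d$, $d=2$ or $3$, be a bounded Lipschitz polyhedral domain, divided into two Lipschitz polyhedral domains $\Omega_1$ and $\Omega_2$. We assume that the interface $\Gamma_0=\partial\Omega_1\cap\partial\Omega_2$ is a polygonal arc or a connected polyhedral surface, with Lipschitz relative boundary $\partial\Gamma_0=\Gamma_0\cap\partial\Omega$. We also assume that $\Gamma_i=\partial\Omega_i\cap\partial\Omega$ has positive measure for $i=1,2$. For $f\in L^2(\Omega)$, consider
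$$-\operatorname{div}(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{1.1}$$
where $a$ equals a constant $a_i>0$ on $\Omega_i$.

Let $H_i=\{v\in H^1(\Omega_i):v=0\text{ on }\Gamma_i\}$ and $X=H^{1/2}_{00}(\Gamma_0)$. The trace map $H_i\to X$ is bounded and has a bounded right inverse. The restrictions $u_i\in H_i$ of $u$ and the flux $g=a_1\partial u_1/\partial n_1\in X'$ form the unique solution of
$$\begin{aligned}
&\sum_{i=1}^2 a_i\int_{\Omega_i}\nabla u_i\cdot\nabla v_i-(g,v_1-v_2)=\sum_{i=1}^2\int_{\Omega_i}fv_i\quad\forall (v_1,v_2)\in H_1\times H_2,\\
&u_1=u_2\ \text{ on }\Gamma_0 .
\end{aligned}\tag{1.2}$$
Here $(\cdot,\cdot)$ is the inner product of $L^2(\Gamma_0)$, extended to $X'\times X$.

Each $\Omega_i$ carries its own conforming simplicial grid, in which $\Gamma_0$ is a union of faces. The grids are *shape regular*: the ratio of diameter to inradius is at most $\chi$ for every element, where $\chi$ is an arbitrary fixed number. Let $V_i^h\subset H_i$ be the Lagrange space of degree $k_i\ge1$, and let $\mathcal T_i$ be the grid induced on $\Gamma_0$. No relation between $\mathcal T_1$ and $\mathcal T_2$ is assumed. We write
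$$D=D(k)=\tfrac12(k+1)(k+2).$$

**VALENCE CONDITION 1.1.** *The grid $\mathcal T_i$ satisfies the valence condition if $d=2$, or if $d=3$ and every vertex not on $\partial\Gamma_0$ belongs to at most*
$$\max\{42,\ (D(k_i)/8)^4\}$$
*triangles of $\mathcal T_i$.*

### 1.2. Features of the new estimates

Theorems 4.1 and 4.2 give the conclusions of [8, Theorems 3.4 and 3.6] under Condition 1.1. They require no global inverse inequality, no $H^2$ regularity, and no smallness of the mesh size.

First, the condition does not involve the sizes of the elements. Take concentric squares that shrink by a factor $\gamma$, join corresponding corners, and cut each trapezoid by a diagonal in a rotationally symmetric way. For each $\gamma$ this gives a shape-regular family of valence six, whose grading is as large as we please. On a flat interface, the condition also holds for every triangulation whose angles are at least $8.4^\circ$, however it was generated.

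Second, the allowed valence grows like $k^8$. Hence every shape-regular family is covered once the degree is large enough.

Third, this growth is the best possible. By Theorem 5.4, both conclusions can fail with valence at most $N_0+2^{14}D^4$, where $N_0$ is the valence of an initial grid. We do not determine the best constant in front of $D^4$, and we do not claim that $42$ is optimal.

The main contribution is the case $d=3$. For $d=2$ the stability of the projection can also be obtained by interpolating the one-dimensional $L^p$ and $W^{1,p}$ bounds of [5]. We include that case because our argument covers it in a few lines.

### 1.3. Notation

The trace space $W_i=V_i^h|_{\Gamma_0}$ consists of the continuous piecewise polynomials of degree at most $k_i$ on $\mathcal T_i$ that vanish on $\partial\Gamma_0$. The $L^2(\Gamma_0)$ projection onto $W_i$ is $\pi_i$. We write $|\cdot|_1$ for the $H^1$ seminorm, $|T|$ for the measure of $T$, and
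$$\|v\|_a^2=a_1|v_1|_1^2+a_2|v_2|_1^2\qquad\text{for }v=(v_1,v_2).$$
The discrete Steklov–Poincaré operator $\mathcal S_i$ is the symmetric positive definite operator on $W_i$ given by
$$(\mathcal S_iz,z)=\min\{a_i|v|_1^2:\ v\in V_i^h,\ v|_{\Gamma_0}=z\}.\tag{1.3}$$
For $g\in L^2(\Gamma_0)$ it follows that
$$(\mathcal S_i^{-1}\pi_ig,\pi_ig)=\max_{0\ne v\in V_i^h}\frac{(g,v)^2}{a_i|v|_1^2}.\tag{1.4}$$
This is the energy of the discrete Neumann solution with flux $g$ and no source. Through section 4, $C$ denotes a constant that depends only on the subdomains, $\chi$, and the degrees, unless otherwise stated.

## 2. The discrete algorithm via Neumann control

For $g\in W_1$, define $u^h(g)=(u_1^h(g),u_2^h(g))\in V_1^h\times V_2^h$ by
$$a_i\int_{\Omega_i}\nabla u_i^h(g)\cdot\nabla v=\int_{\Omega_i}fv-(-1)^i(g,v)\qquad\forall v\in V_i^h .\tag{2.1}$$
Let $r(g)=\pi_1\big(u_1^h(g)-u_2^h(g)\big)$ be the projected jump. Given $\vartheta\in[0,1]$, define two symmetric positive definite operators on $W_1$:
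$$\mathcal F=\mathcal S_1^{-1}+\pi_1\mathcal S_2^{-1}\pi_2,\qquad \mathcal B=\mathcal S_1+\vartheta\,\pi_1\mathcal S_2\pi_2 .$$

The affine map $r$ has linear part $\mathcal F$, so it has exactly one zero $g^h$. With $u^h=u^h(g^h)$, the pair $(u^h,g^h)$ is the Galerkin approximation of (1.2) in $V_1^h\times V_2^h\times W_1$. This is the system (3.5)–(3.6) of [8] with control space $W_1$.

The control $g^h$ minimizes $\mathcal J(g)=\frac12(\mathcal Br(g),r(g))$. The gradient of $\mathcal J$ in the inner product $(\mathcal F\cdot,\cdot)$ is $\mathcal Br(g)$, so the gradient method reads
$$g_{n+1}=g_n-\alpha_n\,\mathcal B\,r(g_n).\tag{2.2}$$
For $\vartheta=1$ this is the algorithm (3.9)–(3.10) of [8]. For $\vartheta=0$ it is a method of Neumann–Dirichlet type, as used for mortar elements in [12]. The error $e_n=g_n-g^h$ satisfies
$$e_{n+1}=(I-\alpha_n\mathcal B\mathcal F)e_n,\qquad(\mathcal Fe_n,e_n)=\|u^h(g_n)-u^h\|_a^2 .\tag{2.3}$$

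The operator $\mathcal B\mathcal F$ is self-adjoint in $(\mathcal F\cdot,\cdot)$. Its extreme eigenvalues are the extreme values of
$$(\mathcal Fg,g)\big/(\mathcal B^{-1}g,g),\qquad 0\ne g\in W_1 .\tag{2.4}$$

## 3. Stability of the projection operators

In sections 3.1 and 3.2 we work with one interface grid and drop the subdomain index. We split the polynomials on an element into interior, vertex, and edge parts. The equations for $\pi v$ then involve only a fixed local Gram operator and an averaging over neighboring elements. The valence alone controls this averaging in the relevant weighted norm.

Elementwise spectral bounds for mass matrices go back to Wathen [16], and the interior polynomials are split off in [2]. Ainsworth and Jiang [1] use a splitting into vertex, edge, and interior parts to precondition the mass matrix uniformly in $k$. We need such bounds with explicit constants, and we derive them first.

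### 3.1. The splitting on one element

For $T\in\mathcal T$, let $\langle u,v\rangle=|T|^{-1}\int_Tuv$, with norm $\|\cdot\|$. This inner product is invariant under affine maps. Let $Y(T)$ be the orthogonal complement in $P_k(T)$ of the polynomials that vanish on $\partial T$. Each member of $Y(T)$ is the polynomial of least norm with its boundary values.

Let $\ell_j$ be the orthonormal Legendre polynomials on $(0,1)$, and let $s_i=(-1)^i/(i+1)$. Since $\ell_j(1)=(-1)^j\ell_j(0)=\sqrt{2j+1}$,
$$\sum_{j\le i}\ell_j(0)^2=\sum_{j\le i}\ell_j(1)^2=(i+1)^2,\qquad\sum_{j\le i}\ell_j(0)\ell_j(1)=s_i(i+1)^2 .\tag{3.1}$$

Suppose first that $T$ is an interval. Let $\varphi_z\in Y(T)$ equal $1$ at the endpoint $z$ and $0$ at the other endpoint $z'$. The functions $\varphi_z,\varphi_{z'}$ are dual to the representers of the two endpoint values. Their Gram matrix is therefore the inverse of the matrix given by (3.1) with $i=k$. Hence
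$$|\langle\varphi_z,\varphi_{z'}\rangle|=|s_k|\,\|\varphi_z\|\|\varphi_{z'}\|\le\tfrac12\|\varphi_z\|\|\varphi_{z'}\| .\tag{3.2}$$

Now let $T$ be a triangle. For an edge $e$, let $Y_e(T)$ consist of the members of $Y(T)$ that vanish on the other two edges. Given a vertex $z$, we use coordinates $(r,t)\in[0,1]^2$ in which the barycentric coordinate of $z$ is $1-r$ and the other two are $r(1-t)$ and $rt$. Then
$$\langle u,v\rangle=\int_0^1\!\!\int_0^1uv\,2r\,dr\,dt,\qquad P_k(T)=\operatorname{span}\{r^it^j:0\le j\le i\le k\}.$$
Define
$$\tau=\frac{(-1)^k}{D},\qquad \varepsilon^2=\frac{D-3}{D(D-1)},\qquad 
\mu=\begin{cases}1/(D-1),&k\text{ odd},\\-1/D,&k\text{ even}.\end{cases}$$

**LEMMA 3.1.** *There is a polynomial $\varphi$, depending only on $k$, with $\varphi(0)=1$ and $\varphi(1)=0$, such that $\varphi_z=\varphi(r)$ belongs to $Y(T)$ and has the following properties:*

(i) *$\langle\varphi_z,\varphi_{z'}\rangle=\mu\|\varphi_z\|^2$ for distinct vertices $z,z'$;*

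(ii) *$\varphi_z$ is orthogonal to $Y_e(T)$ if $z\in e$;*

(iii) *$|\langle\varphi_z,v\rangle|\le\varepsilon\|\varphi_z\|\|v\|$ for $v\in Y_e(T)$ if $e$ is opposite to $z$.*

*Moreover, for distinct vertices $z,z'$,*
$$\min\{\|v\|^2:\ v\in P_k(T),\ v(z)=\xi,\ v(z')=\zeta\}=\frac1{D^2}\Big[\xi^2+\frac{(\zeta-\tau\xi)^2}{1-\tau^2}\Big].\tag{3.3}$$

*Proof.* For $v\in P_k(T)$, put $\bar v(r)=\int_0^1v\,dt$. This is a polynomial of degree at most $k$. We have $\bar v(0)=v(z)$, and $\bar v(1)$ is the mean of $v$ over the edge opposite to $z$.

The orthonormal Jacobi polynomials $p_j$ for the measure $2r\,dr$ satisfy $p_j(0)=(-1)^j(j+1)^{3/2}$ and $p_j(1)=(j+1)^{1/2}$. The functions
$$\kappa_0=\sum_{j\le k}p_j(0)p_j,\qquad\kappa_1=\sum_{j\le k}p_j(1)p_j$$
represent the functionals $v(z)$ and $\bar v(1)$. Summation gives
$$\kappa_0(0)=D^2,\qquad\kappa_0(1)=\kappa_1(0)=(-1)^kD,\qquad\kappa_1(1)=D .$$
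The representers of $v(z)$ and $v(z')$ thus have the Gram matrix $D^2\left(\begin{smallmatrix}1&\tau\\\tau&1\end{smallmatrix}\right)$. Inverting it gives (3.3).

Set $\varphi=(\kappa_0-(-1)^k\kappa_1)/(D^2-D)$. Then $\varphi(0)=1$, $\varphi(1)=0$, and
$$\langle\varphi_z,v\rangle=\frac{v(z)-(-1)^k\bar v(1)}{D(D-1)}\quad\forall v\in P_k(T),\qquad\|\varphi_z\|^2=\frac1{D(D-1)}.\tag{3.4}$$
This shows that $\varphi_z\in Y(T)$ and proves (ii).

The polynomials $(p_j-p_j(0))/r$ and $p_j'$ have degree less than $j$. Orthogonality and integration by parts therefore give
$$p_j(0)\int_0^1p_j\,dr=\int_0^1p_j^2\,dr=p_j(1)^2=j+1 .$$
Hence $\int_0^1\kappa_0\,dr=D$ and $\int_0^1\kappa_1\,dr=\sum_{j\le k}(-1)^j$, so that $\int_0^1\varphi\,dr=|\mu|$. This is the mean of $\varphi_{z'}$ over the edge opposite to $z$, and (i) follows from (3.4).

In (iii) we may assume $k\ge2$. The polynomial $v$ is divisible by $r^2t(1-t)$, so $v(z)=0$ and $\bar v\in r^2P_{k-2}$. The $j$th orthonormal polynomial for $2r^5dr$ has the value $\sqrt{j+3}$ at $r=1$. Consequently
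$$\bar v(1)^2\le\sum_{j=0}^{k-2}(j+3)\,\|\bar v\|^2\le(D-3)\|v\|^2 .$$
Together with (3.4), this proves (iii). $\square$

**LEMMA 3.2.** *Let $k\ge2$, and let $v_e\in Y_e(T)$ for the three edges $e$ of $T$. Then*
$$\frac14\sum_e\|v_e\|^2\le\Big\|\sum_ev_e\Big\|^2\le2\sum_e\|v_e\|^2 .$$
*For $k=2$, the constant $1/4$ may be replaced by $1/2$.*

*Proof.* Fix a vertex $z$, with adjacent edges $e=\{t=0\}$ and $e'=\{t=1\}$. Let $Q$ be either $P=P_k(T)$ or the subspace $P_z$ of polynomials that vanish on the edge opposite to $z$. Let $g,g'$ be polynomials in $r$ of degree at most $k$ that vanish at $0$ and $1$. Denote by $|g|_Q$ the least norm of a member of $Q$ with trace $g$ on $e$, and similarly for $g'$ on $e'$. Denote by $|g,g'|_Q$ the least norm when both traces are prescribed.

We compute these quantities. Let $R_j$ be the space of polynomials in $r$ of degree at most $k$ that are divisible by $r^j$. If $Q=P_z$, require also that they vanish at $r=1$. The members of $Q$ are exactly the sums $v=\sum_j\ell_j(t)q_j(r)$ with $q_j\in R_j$, and $\|v\|^2=\sum_j\|q_j\|^2$.

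Let $Z_i$ be the orthogonal complement of $R_{i+1}$ in $R_i$ for the measure $2r\,dr$. Write $q_j=\sum_{i\ge j}q_{ji}$ with $q_{ji}\in Z_i$. The components in $Z_i$ of the two traces of $v$ are
$$g_i=\sum_{j\le i}\ell_j(0)q_{ji},\qquad g_i'=\sum_{j\le i}\ell_j(1)q_{ji}.$$
The minimization thus separates in $i$. Since $g,g'\in R_1$, the components with $i=0$ vanish, and (3.1) gives
$$|g|_Q^2=\sum_{i\ge1}\frac{\|g_i\|^2}{(i+1)^2},\qquad
|g,g'|_Q^2=\sum_{i\ge1}\frac{\|g_i\|^2+\|g_i'\|^2-2s_i\langle g_i,g_i'\rangle}{(i+1)^2(1-s_i^2)} .$$
Because $|s_i|\le1/2$ for $i\ge1$, we obtain
$$|g,g'|_Q^2\le\tfrac32\big(|g,0|_Q^2+|0,g'|_Q^2\big),\tag{3.5}$$
$$|g,g'|_Q^2\ge\tfrac23\big(|g|_Q^2+|g'|_Q^2\big),\tag{3.6}$$
$$|g,0|_Q^2\le\tfrac43|g|_Q^2 .\tag{3.7}$$

Let $g_e=v_e|_e$ and $v=\sum_ev_e$. With $Q=P_z$, (3.5) says that
$$\|v_e+v_{e'}\|^2\le\tfrac32(\|v_e\|^2+\|v_{e'}\|^2).$$
Adding the three such inequalities and subtracting $\sum_e\|v_e\|^2$ gives the upper bound.

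With $Q=P$, (3.6) gives $\|v\|^2\ge\frac23(|g_e|_P^2+|g_{e'}|_P^2)$. Averaging over the three vertices, we find
$$\|v\|^2\ge\tfrac49\sum_e|g_e|_P^2 .$$
Let $z'$ be the other endpoint of $e$, so that $e'$ is opposite to $z'$. The quantity $|g_e,0|_P$ formed at $z$ equals the quantity $|g_e|_{P_{z'}}$ formed at $z'$. Also, $|g_e,0|_{P_{z'}}$ formed at $z'$ equals $\|v_e\|$. Two applications of (3.7) therefore give $\|v_e\|^2\le\frac{16}9|g_e|_P^2$, and the lower bound follows.

For $k=2$, each $Y_e(T)$ is spanned by a product of two barycentric coordinates. These products have squared norm $1/90$ and mutual inner product $1/180$. Their normalized Gram matrix has the eigenvalues $2,\frac12,\frac12$. $\square$

### 3.2. A weighted estimate

Let $w$ be a positive function with a constant value $w_T$ on each element. The letter $\sigma$ denotes a vertex or, when $d=3$, an edge of $\mathcal T$. We call $\sigma$ *free* if it is not contained in $\partial\Gamma_0$. With $\omega_\sigma$ the union of the elements containing $\sigma$, define the local Muckenhoupt constant
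$$[w]_\sigma=\frac1{|\omega_\sigma|^2}\int_{\omega_\sigma}w\int_{\omega_\sigma}w^{-1}.$$

**LEMMA 3.3.** *Let $w_T=|T|^{-1/(d-1)}$. If $d=2$, then $[w]_\sigma\le2$. If $d=3$ and $\omega_\sigma$ consists of $N$ triangles, then $[w]_\sigma\le\sqrt N$. In addition, $[w]_\sigma\le9/8$ for $N=2$, and $[w]_\sigma\le11/4$ for $2\le N\le42$.*

*Proof.* For two intervals of lengths $h$ and $h'$, we have $[w]_\sigma=2(h^2+h'^2)/(h+h')^2\le2$.

For $d=3$, let $t_1,\dots,t_N$ be the square roots of the areas. Then
$$[w]_\sigma=\frac{\sum t_i\,\sum t_i^3}{(\sum t_i^2)^2}.$$
The bound $\sqrt N$ follows from $\sum t_i\le(N\sum t_i^2)^{1/2}$ and $\sum t_i^3\le(\sum t_i^2)^{3/2}$.

For the other bounds, scale so that $t_i=1+\xi_i$ with $\sum\xi_i=0$. Put $s^2=N^{-1}\sum\xi_i^2$ with $s\ge0$. The Cauchy–Schwarz inequality gives $\xi_i^2\le(N-1)(Ns^2-\xi_i^2)$, so $\xi_i\le s\sqrt{N-1}$. Expanding
$$\sum_i\Big(\xi_i+\frac s{\sqrt{N-1}}\Big)^2\big(\xi_i-s\sqrt{N-1}\big)\le0$$
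yields Wilkins's bound [17]:
$$\frac1N\sum_i\xi_i^3\le\gamma s^3,\qquad\gamma=\frac{N-2}{\sqrt{N-1}}.$$
Therefore
$$[w]_\sigma\le\frac{1+3s^2+\gamma s^3}{(1+s^2)^2}.$$

For $N=2$ we have $\gamma=0$, and
$$\tfrac98(1+s^2)^2-1-3s^2=\tfrac18(3s^2-1)^2\ge0 .$$
For $N\le42$ we have $\gamma<25/4$, and
$$\tfrac{11}4(1+s^2)^2-1-3s^2-\tfrac{25}4s^3=\tfrac7{16}(s^2-2)^2+s^2\Big(\tfrac{37}{16}s^2-\tfrac{25}4s+\tfrac{17}4\Big).$$
The last quadratic has discriminant $-1/4$, so the right side is positive. $\square$

**THEOREM 3.4.** *Let $\mathcal T$ satisfy Condition 1.1, and let $w_T=|T|^{-1/(d-1)}$. Then*
$$\int_{\Gamma_0}w\,|\pi v|^2\le C_*\int_{\Gamma_0}w\,|v|^2\qquad\forall v\in L^2(\Gamma_0),\tag{3.8}$$
*where $C_*$ depends only on $k$. If $d=2$, or if the valence is at most $42$, then $C_*$ is an absolute constant. Shape regularity is not needed.*

*Proof.* For a vertex $z$ of $T$, put $Y_z(T)=\operatorname{span}\{\varphi_z\}$. Then $Y(T)$ is the direct sum of the spaces $Y_\sigma(T)$, $\sigma\subset T$.

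A member of $Y_\sigma(T)$ is determined by its restriction to $\sigma$. By affine invariance, its norm depends only on that restriction and not on $T$. We may thus identify all the spaces $Y_\sigma(T)$, $T\supset\sigma$, with one Euclidean space $Y_\sigma$. If $\sigma$ is free, each member of $Y_\sigma$ defines a function in $W$ supported in $\omega_\sigma$.

On each element write
$$\pi v|_T=v_T+\sum_{\sigma\subset T}x_{\sigma T},$$
where $v_T$ vanishes on $\partial T$ and $x_{\sigma T}\in Y_\sigma(T)$. Testing with polynomials that vanish on $\partial T$ shows that $v_T$ is an orthogonal projection of $v|_T$. Hence $\|v_T\|\le\|v|_T\|$, and it remains to estimate $x=(x_{\sigma T})$ in the norm
$$\|x\|_w^2=\sum_Tw_T|T|\sum_{\sigma\subset T}\|x_{\sigma T}\|^2 .$$

Let $b_{\sigma T}$ be the orthogonal projection of $v|_T$ onto $Y_\sigma(T)$. Then $\|b\|_w^2\le6\int_{\Gamma_0}w|v|^2$. Let $G$ be the elementwise Gram operator, so that $(Gx)_{\sigma T}$ is the orthogonal projection of $\sum_{\sigma'\subset T}x_{\sigma'T}$ onto $Y_\sigma(T)$. Define the averaging operator $A$ by
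$$(Ay)_{\sigma T}=\sum_{T'\supset\sigma}\frac{|T'|}{|\omega_\sigma|}\,y_{\sigma T'}\quad\text{for free }\sigma,\qquad(Ay)_{\sigma T}=0\quad\text{otherwise}.$$
Since $\pi v$ belongs to $W$ and $v-\pi v$ is orthogonal to $W$,
$$Ax=x,\qquad AGx=Ab .\tag{3.9}$$

For each free $\sigma$, the Cauchy–Schwarz inequality gives
$$\sum_{T\supset\sigma}w_T|T|\,\|(Ay)_{\sigma T}\|^2\le[w]_\sigma\sum_{T\supset\sigma}w_T|T|\,\|y_{\sigma T}\|^2 .$$
Split $x=(x_V,x_E)$ into its vertex and edge parts. On the vertex part, $A$ has norm at most $\beta_V$, where $\beta_V^2$ is any bound for $[w]_z$ over the free vertices. On the edge part, $A$ has norm at most $\beta_E=\sqrt{9/8}$, by Lemma 3.3.

Suppose that on each element the diagonal blocks $G_{VV}$ and $G_{EE}$ have their spectra in $[c_V-\delta_V,c_V+\delta_V]$ and $[c_E-\delta_E,c_E+\delta_E]$. By Lemma 3.1, the off-diagonal blocks couple each vertex only to the opposite edge and have norm at most $\varepsilon$. These bounds remain valid in $\|\cdot\|_w$, because $w$ is constant on each element. From (3.9),
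$$c_Vx_V=A\big(b_V-(G_{VV}-c_V)x_V-G_{VE}x_E\big),$$
and likewise for $x_E$. Put $m_V=c_V/\beta_V-\delta_V$ and $m_E=c_E/\beta_E-\delta_E$. Then
$$m_V\|x_V\|_w\le\varepsilon\|x_E\|_w+\|b\|_w,\qquad m_E\|x_E\|_w\le\varepsilon\|x_V\|_w+\|b\|_w .\tag{3.10}$$
These inequalities bound $\|x\|_w$ by a multiple of $\|b\|_w$ as soon as $m_V,m_E>0$ and $m_Vm_E>\varepsilon^2$. When there is no edge part, $m_V>0$ suffices. We now check these conditions.

If $d=2$, then (3.2) and Lemma 3.3 give $m_V=1/\sqrt2-1/2>0$.

If $d=3$, Lemma 3.1(i) shows that $G_{VV}$ has the eigenvalues $1+2\mu$ and $1-\mu$. Thus $c_V=1+\mu/2$ and $\delta_V=3|\mu|/2$. For $k\le3$ we have $(D/8)^4<42$, so the valence is at most $42$. For $k=1$ there is no edge part, and $\beta_V=\sqrt{11}/2$ gives
$$m_V=\frac5{2\sqrt{11}}-\frac34>0 .$$

For $k\ge2$ we take $\beta_V=5/3$ if the valence is at most $42$, and $\beta_V=D/8$ otherwise. Lemma 3.2 allows $(c_E,\delta_E)=(\frac54,\frac34)$ for $k=2$ and $(c_E,\delta_E)=(\frac98,\frac78)$ for $k\ge3$. Using $D\ge15$ for $k\ge4$, we obtain the following bounds.

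| $k$ | $\beta_V$ | $c_V\ge$ | $\delta_V\le$ | $m_V\ge$ | $m_E\ge$ | $\varepsilon^2\le$ |
|---|---|---|---|---|---|---|
| $2$ | $5/3$ | $11/12$ | $1/4$ | $0.30$ | $0.42$ | $1/10$ |
| $3$ | $5/3$ | $19/18$ | $1/6$ | $0.46$ | $0.18$ | $7/90$ |
| $\ge4$ | $5/3$ | $29/30$ | $3/28$ | $0.47$ | $0.18$ | $1/15$ |
| $\ge4$ | $D/8$ | $29/30$ | $45/(28D)$ | $6/D$ | $0.18$ | $1/D$ |

In every row $m_Vm_E>\varepsilon^2$. Only the last row has entries that depend on $k$. $\square$

### 3.3. Stability in the trace space

The passage from (3.8) to Sobolev norms is standard; compare [4, 15]. We give it in a form that also provides a discrete extension.

**LEMMA 3.5.** *Let $\mathcal T_i$ satisfy Condition 1.1. For every $v\in X$ there is $v^h\in V_i^h$ such that*
$$v^h|_{\Gamma_0}=\pi_iv,\qquad|v^h|_1\le C\|v\|_X .$$
*Consequently,*
$$\|g\|_{X'}\le C\max_{0\ne v^h\in V_i^h}\frac{(g,v^h)}{|v^h|_1}\qquad\forall g\in W_i .\tag{3.11}$$

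*Proof.* Extend $v$ to $\tilde v\in H_i$ with $|\tilde v|_1\le C\|v\|_X$. Let $I_h\tilde v\in V_i^h$ be a Scott–Zhang interpolant [14] that preserves the zero values on $\Gamma_i$. On each element $K$, with diameter $h_K$ and patch $\omega_K$, it satisfies
$$h_K^{-1}\|\tilde v-I_h\tilde v\|_{L^2(K)}+|\tilde v-I_h\tilde v|_{1,K}\le C|\tilde v|_{1,\omega_K}.$$
If $T\in\mathcal T_i$ is a face of $K$, then $w_T$ is comparable to $h_K^{-1}$ by shape regularity. The scaled trace inequality on each such $K$ therefore gives
$$|I_h\tilde v|_1^2+\int_{\Gamma_0}w\,|v-I_h\tilde v|^2\le C\|v\|_X^2 .$$

Let $z=\pi_i(v-I_h\tilde v)$. By Theorem 3.4, $\int_{\Gamma_0}wz^2\le C\|v\|_X^2$. Extend $z$ to $z^h\in V_i^h$ by setting the nodal values off $\Gamma_0$ to zero. Scaling and shape regularity give $|z^h|_1^2\le C\int_{\Gamma_0}wz^2$. The function $v^h=I_h\tilde v+z^h$ has the required properties.

For $g\in W_i$ we have $(g,v)=(g,\pi_iv)=(g,v^h)$, which implies (3.11). $\square$

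## 4. Error estimate and convergence

### 4.1. The discretization error

**THEOREM 4.1.** *Let the grid of $\Omega_1$ be shape regular, and let $\mathcal T_1$ satisfy Condition 1.1. Then the solution $(u,g)$ of (1.2) and its approximation $(u^h,g^h)$ satisfy*
$$\|u-u^h\|_a+a_1^{-1/2}\|g-g^h\|_{X'}\le C\inf_{v\in V_1^h\times V_2^h,\ q\in W_1}\Big(\|u-v\|_a+a_1^{-1/2}\|g-q\|_{X'}\Big).\tag{4.1}$$
*The constant depends only on the subdomains, $\chi$, $k_1$, and an upper bound for $a_1/a_2$.*

*Proof.* We use the standard theorem on saddle point problems [9, Chapter II]. It states that a Galerkin approximation is quasi-optimal if both forms are bounded, the principal form is coercive, and the discrete inf-sup condition holds. The constant depends only on the bounds in these hypotheses.

Give $H_1\times H_2$ the norm $\|\cdot\|_a$, and give $X'$ the norm $a_1^{-1/2}\|\cdot\|_{X'}$. The principal form in (1.2) is then the inner product. By the trace theorem, the form $(q,v_1-v_2)$ has norm at most $C(1+\sqrt{a_1/a_2})$. Taking $v_2=0$ and using (3.11) with $i=1$ shows that its discrete inf-sup constant is at least $1/C$. $\square$

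### 4.2. The gradient iteration

**THEOREM 4.2.** *Let the grids be shape regular. Let $\mathcal T_1$ satisfy Condition 1.1, and if $\vartheta>0$, let $\mathcal T_2$ satisfy it as well. There is a constant $C_0$, depending only on the subdomains, $\chi$, $k_1$, and $k_2$, such that the spectrum of $\mathcal B\mathcal F$ lies in $[1,\Lambda]$, where*
$$\Lambda=\Big(1+C_0\frac{a_1}{a_2}\Big)\Big(1+C_0\vartheta\frac{a_2}{a_1}\Big).$$
*If $0<\alpha_*\le\alpha_n\le\alpha^*<2/\Lambda$, then for every $g_0\in W_1$ the iteration (2.2) satisfies*
$$\|u^h(g_n)-u^h\|_a\le q^n\,\|u^h(g_0)-u^h\|_a,\qquad q=\max\{1-\alpha_*,\ \alpha^*\Lambda-1\}<1 .\tag{4.2}$$

*Proof.* Let $g\in W_1$. By (1.4), the trace theorem, and (3.11),
$$(\mathcal S_2^{-1}\pi_2g,\pi_2g)\le\frac C{a_2}\|g\|_{X'}^2\le C_0\frac{a_1}{a_2}(\mathcal S_1^{-1}g,g).$$
If $\vartheta>0$, then (1.3), Lemma 3.5 with $i=2$, and the trace theorem give
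$$(\mathcal S_2\pi_2g,\pi_2g)\le Ca_2\|g\|_X^2\le C_0\frac{a_2}{a_1}(\mathcal S_1g,g).$$
In the sense of quadratic forms, therefore,
$$\mathcal S_1^{-1}\le\mathcal F\le\Big(1+C_0\frac{a_1}{a_2}\Big)\mathcal S_1^{-1},\qquad\mathcal S_1\le\mathcal B\le\Big(1+C_0\vartheta\frac{a_2}{a_1}\Big)\mathcal S_1 .$$
The quotient (2.4) thus lies in $[1,\Lambda]$. It follows that $I-\alpha_n\mathcal B\mathcal F$ has norm at most $q$ in the inner product $(\mathcal F\cdot,\cdot)$. Now (2.3) gives (4.2). $\square$

### 4.3. Additional comments

The valence condition enters Theorems 4.1 and 4.2 only through (3.8). That inequality is immediate for quasi-uniform grids, so the proofs also cover those grids, whatever their valence.

If the subdomains are numbered so that $a_1\le a_2$, and if $\vartheta\le a_1/a_2$, then $\Lambda\le(1+C_0)^2$. The constants in both theorems are then independent of the coefficients. This way of obtaining robustness is familiar from mortar methods [12].

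Finally, consider the Dirichlet control algorithm of [8, section 4.1], with the control in the trace space of one grid. After the labels of the subdomains are exchanged, its error operator is $I-\alpha_n\mathcal F\mathcal B$ with $\vartheta=1$. The operator $\mathcal F\mathcal B$ is self-adjoint in $(\mathcal B\cdot,\cdot)$ and has the same spectrum as $\mathcal B\mathcal F$. Under the hypotheses of Theorem 4.2, that algorithm therefore contracts by the same factor $q$.

## 5. Sharpness of the valence condition

Let $d=3$ and fix $k\ge1$. We construct shape-regular grids of valence $O(D^4)$ on which the conclusions of section 4 fail. Geometrically refined grids were used by Bank and Yserentant [2] to disprove $H^1$ stability in one dimension, and by Oswald [13] to disprove maximum norm stability in two dimensions. Our grids are also self-similar, but the refinement branches at each step.

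The mechanism is visible in (3.3). A value at one vertex of a triangle is passed to another vertex with a factor of about $1/D$. Two successive fans of $L$ triangles pass it, with a factor of about $D^{-2}$, to $L^2$ copies of the whole configuration, each of size about $1/L$. The squared $H^{1/2}$ seminorm then changes by a factor of about $L/D^4$ from one generation to the next. We now make this precise.

### 5.1. A refinement pattern

Let
$$L=2^{10}D^4,\qquad\rho=\frac1{32L},\qquad o=(0,0),\qquad\hat T=\operatorname{conv}\{o,(8,4),(-8,4)\}.$$
For $1\le i,j\le L$, put
$$y_i=\big(1,\ 1+\tfrac iL\big),\qquad z_{ij}=y_i+\big(\tfrac jL,\ \tfrac1{2L}\big),$$
and define the triangles
$$\Delta_i=\operatorname{conv}\{o,\ y_i,\ y_i-(0,\tfrac1{2L})\},\qquad
\Delta_{ij}=\operatorname{conv}\{y_i,\ z_{ij},\ z_{ij}-(\tfrac1{2L},0)\},\qquad 
T_{ij}=z_{ij}+\rho\hat T .$$
Their areas are
$$|\Delta_i|=\frac1{4L},\qquad|\Delta_{ij}|=\frac1{8L^2},\qquad|T_{ij}|=\frac1{32L^2}.\tag{5.1}$$

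The $\Delta_i$ lie to the left of the vertical line through the $y_i$ and have disjoint sides on it. For fixed $i$, the $\Delta_{ij}$ lie to the right of that line and have disjoint sides on the horizontal line through the $z_{ij}$. The triangle $T_{ij}$ lies above this horizontal line, touches it only at $z_{ij}$, and has width $1/(2L)$ and height $1/(8L)$. Hence the only contacts among these triangles are the following:

- the $\Delta_i$ meet at $o$;
- $\Delta_i$ and the $\Delta_{ij}$ meet at $y_i$;
- $\Delta_{ij}$ and $T_{ij}$ meet at $z_{ij}$.

We call their union the *tree*. Apart from $o$, it lies in the interior of $\hat T$. Near $o$ it lies between the rays of slopes $1$ and $2$.

On each side of $\hat T$, erect a triangle inside $\hat T$ with that side as its base. Take these three triangles so flat that they meet each other only at the corners of $\hat T$ and meet the tree only at $o$. They form the *frame*. Let $\Theta$ be the union of the tree and the frame.

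Let $\eta>0$ be a number to be fixed later. Choose finitely many pairwise disjoint closed *filler* triangles in $\hat T\setminus\Theta$ that cover this set up to an area less than $\eta$. The triangles of the tree, those of the frame, and the fillers are called *prescribed*.

**LEMMA 5.1.** *There is a conforming triangulation $\mathcal P_1$ of $\hat T$ that has every prescribed triangle as an element. A vertex at which $p$ sides of prescribed triangles end has valence at most $7(p+4)$.*

*Proof.* Complete the sides of the prescribed triangles to a maximal family of noncrossing segments on the same vertex set. This gives a triangulation of $\hat T$ that contains the prescribed triangles. We modify it to reduce the valences.

At each vertex $v$, *keep* the $p$ prescribed edges. If $v$ is an interior vertex, keep also a minimal set of edges at $v$ whose consecutive angles are all less than $180^\circ$. By minimality, any two consecutive angles of this set add up to at least $180^\circ$, so it has at most four members. On every edge at $v$ that is not kept, mark the point at a fixed small distance from $v$. The two ends of an edge are treated independently.

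Let $q_1,\dots,q_l$ be the marked points between two consecutive kept edges at $v$. If $l\ge2$, then $v,q_1,\dots,q_l$ are the vertices of a strictly convex polygon. Triangulate it by a zigzag, so that each of its vertices lies in at most three triangles.

After these polygons are removed, what remains of each nonprescribed triangle is a convex polygon with at most six vertices, marked points included. Join these vertices to an interior point.

The resulting triangulation is conforming, and the prescribed triangles are intact. Each new vertex lies in at most $3+2+2=7$ triangles. Each old vertex lies in at most seven triangles between any two consecutive kept edges. $\square$

Let $\mathcal P_0=\{\hat T\}$. For $m\ge1$, obtain $\mathcal P_{m+1}$ from $\mathcal P_1$ by replacing every $T_{ij}$ with $z_{ij}+\rho\mathcal P_m$. The sides of $\hat T$ are never divided, so these triangulations are conforming.

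In $\mathcal P_1$ we have $p\le2L+4$ at every vertex and $p\le4$ at the vertices of the $T_{ij}$. Since the $T_{ij}$ are disjoint and lie in the interior of $\hat T$, each vertex of $\mathcal P_m$ belongs to at most two copies of $\mathcal P_1$. Its valence is therefore at most
$$7(2L+8)+56\le15L\le2^{14}D^4 .\tag{5.2}$$

These triangulations extend to shape-regular tetrahedral grids. Let $K$ be a tetrahedron with base $\hat T$ and apex $q$. Join every triangle of $\mathcal P_1$ to $q$. The contraction $x\mapsto z_{ij}+\rho x$ maps $\hat T$ into its interior, so its fixed point $c_{ij}$ is interior to $T_{ij}$. The point
$$z_{ij}+\rho q=(1-\rho)c_{ij}+\rho q$$
is thus interior to $\operatorname{conv}(T_{ij},q)$ and divides it into four tetrahedra. One of them is $z_{ij}+\rho K$, and we repeat the construction there. The lateral faces of $K$ are never divided, and only finitely many shapes occur over all generations.

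### 5.2. Growth of the projection

Let $U_m$ be the space of continuous piecewise polynomials of degree at most $k$ on $\mathcal P_m$. Call $u\in U_m$ *minimal* if it has the least $L^2(\hat T)$ norm among the members of $U_m$ with the same boundary values $x=u|_{\partial\hat T}$. Denote the square of this least norm by $M_m(x)$. Let $|x|$ be the largest absolute value of $x$ at a Lagrange node of $\partial\hat T$. Then
$$c|x|^2\le M_m(x)\le M_0(x)\le C|x|^2 ,\tag{5.3}$$
with positive constants independent of $m$ and $\eta$. For $m\ge1$, the lower bound comes from integrating over the frame.

A minimal $u\in U_{m+1}$ is minimal on every $T_{ij}$. We denote by $x_{ij}$ its boundary values there, transferred to $\partial\hat T$. In particular, $x_{ij}(o)=u(z_{ij})$.

**LEMMA 5.2.** *There are $\eta>0$ and $R\ge1$, depending only on $k$, with the following property. If $m\ge0$ and $u\in U_{m+1}$ is minimal with $|x|\le R|x(o)|$, then for all $i,j$,*
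$$|x_{ij}|\le R|x_{ij}(o)|,\qquad|x_{ij}(o)|\ge\frac{|x(o)|}{4D^2},\qquad|u(y_1)|\le\frac{|x(o)|}2 .$$

*Proof.* All constants in this proof are independent of $m$ and $\eta$. Let $\psi$ have the least $L^2$ norm on the tree among the restrictions of members of $U_{m+1}$ with $\psi(o)=1$. We first estimate the values of $\psi$, and then compare $u$ with $x(o)\psi$.

Let $\Delta$ be one of the triangles $\Delta_i$, $\Delta_{ij}$. Let $\xi$ be the value at the vertex by which $\Delta$ is attached on the side of $o$. Let $\zeta$ be the value at the vertex that carries the further branches. The least squared norm on those branches has the form $\nu D^{-2}\zeta^2$ with $\nu\ge0$. By (3.3), the optimal $\zeta$ minimizes
$$|\Delta|\Big[\xi^2+\frac{(\zeta-\tau\xi)^2}{1-\tau^2}\Big]+\nu\zeta^2 ,$$
so that
$$\zeta=\frac{\tau\xi}{1+(1-\tau^2)\nu/|\Delta|}.$$
The trial value $\zeta=\tau\xi$ shows that the least squared norm on $\Delta$ together with its branches is at most $(|\Delta|+\nu)D^{-2}\xi^2$.

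For $\Delta=\Delta_{ij}$, using a single polynomial on $T_{ij}$ gives $\nu\le|T_{ij}|=\frac14|\Delta_{ij}|$. For $\Delta=\Delta_i$, (5.1) then gives
$$\nu\le L\big(|\Delta_{ij}|+|T_{ij}|\big)=\tfrac58|\Delta_i| .$$
Hence
$$|\psi(y_i)|\le\frac1D\le\frac13,\qquad|\psi(z_{ij})|\ge\frac45\cdot\frac8{13}\cdot\frac1{D^2}\ge\frac1{3D^2}.\tag{5.4}$$

Next, let $u^0$ have the least $L^2(\Theta)$ norm among the restrictions to $\Theta$ of members of $U_{m+1}$ with boundary values $x$. The tree and the frame meet only at $o$, so $u^0=x(o)\psi$ on the tree. Also, $\|u^0\|^2_{L^2(\Theta)}\le M_0(x)\le C|x|^2$.

Let $\mathcal N$ be the set of Lagrange nodes in $\Theta$ that are not interior to any $T_{ij}$. By (5.3) and norm equivalence on the other triangles of $\Theta$, every finite element function $v$ on $\Theta$ that is minimal on each $T_{ij}$ satisfies
$$\max_{\mathcal N}|v|\le C\|v\|_{L^2(\Theta)} .\tag{5.5}$$
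In particular, $|u^0|\le C|x|$ on $\mathcal N$.

Extend $u^0$ to a member of $U_{m+1}$ with zero values at the nodes outside $\Theta$. This extension vanishes on the fillers. On the rest of $\hat T\setminus\Theta$, which has area less than $\eta$, it is bounded by $C|x|$. Since $u$ is minimal,
$$\|u\|_{L^2(\Theta)}^2\le\|u\|_{L^2(\hat T)}^2\le\|u^0\|_{L^2(\Theta)}^2+C\eta|x|^2 .$$
By its definition, $u^0$ is orthogonal to $u-u^0$ in $L^2(\Theta)$. Therefore $\|u-u^0\|_{L^2(\Theta)}^2\le C\eta|x|^2$.

Apply (5.5) to $u-u^0$, and also to $u^0$ in the case $x\equiv1$. We obtain a constant $C_1\ge1$ such that, at the nodes of $\mathcal N$ in the tree,
$$|u-x(o)\psi|\le C_1\sqrt\eta\,|x|,\qquad|\psi|\le C_1 .$$

Choose $R=8C_1D^2$, and then choose $\eta$ so that $C_1R\sqrt\eta\le1/(12D^2)$. At those nodes, $|u-x(o)\psi|\le|x(o)|/(12D^2)$. The second and third assertions now follow from (5.4). The first follows from
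$$|x_{ij}|\le2C_1|x(o)|\le8C_1D^2|x_{ij}(o)| .\qquad\square$$

Fix this $\eta$. Take any conforming tetrahedral grid of $\Omega$ that resolves $\Gamma_0$ and has an interface triangle $T$ disjoint from $\partial\Gamma_0$. This initial grid may be as fine as desired. Let $N_0$ be its largest interface valence.

Identify $T$ affinely with $\hat T$ and replace it by $\mathcal P_{m+1}$. Refine the tetrahedron of $\Omega_1$ with face $T$ as in section 5.1, leaving all other tetrahedra unchanged. We call the result the *$m$th grid* of $\Omega_1$. Its shape constant is bounded in terms of $k$ and the shape constant of the initial grid. From now on, $c$ and $C$ are positive constants independent of $m$.

**LEMMA 5.3.** *On the $m$th grid, with $k_1=k$, there is $v_m\in X$ such that*
$$\|v_m\|_X\le C,\qquad\|\pi_1v_m\|_X^2\ge c\,2^m .$$

*Proof.* Let $u_m\in W_1$ be minimal on $T$ with boundary values $x\equiv1$, and zero at all nodes outside $T$.

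Apply Lemma 5.2 repeatedly. In generation $m$ there are $L^{2m}$ disjoint copies of $\hat T$, each scaled by $\rho^m$ and triangulated as $\mathcal P_1$. In each copy, $|u_m|\ge(4D^2)^{-m}$ at the point corresponding to $o$. At the point corresponding to $y_1$, the value of $|u_m|$ is at most half as large.

The norm of $X$ dominates the Slobodeckij seminorm, whose square is
$$\iint\frac{|v(\xi)-v(\zeta)|^2}{|\xi-\zeta|^{3}}\,d\xi\,d\zeta .$$
On $P_k(\Delta_1)$, this expression is at least $c|v(o)-v(y_1)|^2$. Scaling the triangle by $\rho^m$ multiplies it by $\rho^m$. Summing over the copies of $\Delta_1$, we find
$$\|u_m\|_X^2\ge c\Big(\frac{L^2\rho}{16D^4}\Big)^m=c\,2^m .$$

It remains to write $u_m$ as the projection of a function that is bounded in $X$. Let $\Gamma'$ be the closure of $\Gamma_0\setminus T$. The space $Z=W_1|_{\Gamma'}$ is finite dimensional and does not depend on $m$.

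Since $u_m$ is minimal on $T$, the value of $(u_m,z)$ for $z\in W_1$ depends only on $z|_{\Gamma'}$. Taking $z$ minimal on $T$ and using (5.3), we get
$$|(u_m,z)|\le C\|z\|_{L^2(\Gamma')} .$$
Let $b$ be zero on $T$ and equal to the product of the barycentric coordinates on each triangle of $\Gamma'$. The form $(b\,\cdot,\cdot)$ is an inner product on $Z$. Hence there is a bounded sequence $z_m\in Z$ with $(bz_m,z)=(u_m,z)$ for all $z\in W_1$.

The functions $v_m=bz_m$ satisfy $\pi_1v_m=u_m$. They form a bounded set in a fixed finite-dimensional subspace of $X$. $\square$

### 5.3. Consequences for the algorithm

**THEOREM 5.4.** *Let $d=3$ and $k_1=k_2=k\ge1$. Fix $a_1,a_2>0$, $\vartheta\in[0,1]$, and an initial grid as in section 5.2. There are two sequences of pairs of refinements of this grid, indexed by $m$, that are uniformly shape regular, have interface valence at most $N_0+2^{14}D^4$, and have the following properties.*

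(i) *Along the first sequence, the least constant for which (4.1) holds for all $f\in L^2(\Omega)$ tends to infinity.*

(ii) *Along the second sequence,*
$$\lambda_{\max}(\mathcal B\mathcal F)\ge c\,2^m,\qquad\lambda_{\min}(\mathcal B\mathcal F)\le C .$$
*In particular, if $\alpha_n\ge\alpha_*>0$ with $\alpha_*$ independent of $m$, then for all large $m$ the iteration (2.2) diverges for some $g_0$. Even with the best constant step for each pair of grids, the convergence factor tends to $1$.*

*Proof.* In both sequences, $\Omega_1$ carries its $m$th grid. The valence bound for this grid follows from (5.2).

(i) Refine the tetrahedron of $\Omega_2$ with face $T$ in the same way, so that $W_2=W_1$. Suppose that (4.1) holds with the constant $C_m$ for all $f\in L^2(\Omega)$. The exact and the discrete solutions depend continuously on the load in $(H_1\times H_2)'$, and $L^2(\Omega)$ is dense in this space. Hence (4.1) holds with the same constant for every load in $(H_1\times H_2)'$.

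For $g\in L^2(\Gamma_0)$, take the load $v\mapsto-(g,v_1-v_2)$. The exact solution is $(0,g)$, and the discrete solution is $(0,\pi_1g)$. Therefore
$$\|g-\pi_1g\|_{X'}\le C_m\|g\|_{X'} .$$
By duality, the norm of $\pi_1$ on $X$ is at most $1+C_m$. Lemma 5.3 gives $1+C_m\ge c\,2^{m/2}$.

(ii) In $\Omega_2$ use uniform refinements of the initial grid. These are uniformly shape regular [3], their interface valence is at most $\max\{N_0,6\}$, and the union of their finite element spaces is dense in $H_2$.

Extend the functions $v_m$ of Lemma 5.3 to a bounded sequence in $H_2$. For fixed $m$, the projection $\pi_1$ is continuous on $X$. We can therefore choose the refinement of $\Omega_2$ so fine that some $v\in V_2^h$ satisfies
$$|v|_1\le C,\qquad\|\pi_1v\|_X^2\ge c\,2^m .$$
Put $g=\mathcal S_1\pi_1v$. Since $\mathcal B\ge\mathcal S_1$, we have $(\mathcal B^{-1}g,g)\le(\mathcal S_1^{-1}g,g)=(g,v)$. By (1.4), (1.3), and the trace theorem,
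$$\frac{(\mathcal Fg,g)}{(\mathcal B^{-1}g,g)}\ge\frac{(g,v)}{a_2|v|_1^2}=\frac{(\mathcal S_1\pi_1v,\pi_1v)}{a_2|v|_1^2}\ge c\,2^m .$$

For the smallest eigenvalue, fix a nonzero $g$ in the trace space of the initial grid. It belongs to $W_1\cap W_2$ for all $m$. Its extensions on the initial grid show that $(\mathcal Bg,g)\le C$, and (1.4) gives $(\mathcal Fg,g)\le C$. Since
$$(\mathcal B^{-1}g,g)\ge\frac{(g,g)^2}{(\mathcal Bg,g)},$$
the quotient (2.4) at this $g$ is bounded independently of $m$.

If $\alpha_*\lambda_{\max}>2$, an initial error along an eigenvector for $\lambda_{\max}$ grows geometrically, by (2.3). With the best constant step, the convergence factor is $(\lambda_{\max}-\lambda_{\min})/(\lambda_{\max}+\lambda_{\min})$, which tends to $1$. $\square$

Theorems 4.1, 4.2, and 5.4 together determine the order of the critical valence. Consider the largest bound on the interface valence under which the error estimate and the convergence rate are uniform on every shape-regular family in three dimensions. It lies between $\max\{42,\lfloor(D/8)^4\rfloor\}$ and $N_0+2^{14}D^4$, and is therefore of exact order $k^8$.

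## REFERENCES

[1] M. AINSWORTH AND S. JIANG, *Preconditioning the mass matrix for high order finite element approximation on triangles*, SIAM J. Numer. Anal., 57 (2019), pp. 355–377.

[2] R. E. BANK AND H. YSERENTANT, *On the $H^1$-stability of the $L_2$-projection onto finite element spaces*, Numer. Math., 126 (2014), pp. 361–381.

[3] J. BEY, *Tetrahedral grid refinement*, Computing, 55 (1995), pp. 355–378.

[4] J. H. BRAMBLE, J. E. PASCIAK, AND O. STEINBACH, *On the stability of the $L^2$ projection in $H^1(\Omega)$*, Math. Comp., 71 (2002), pp. 147–156.

[5] M. CROUZEIX AND V. THOMÉE, *The stability in $L_p$ and $W_p^1$ of the $L_2$-projection onto finite element function spaces*, Math. Comp., 48 (1987), pp. 521–532.

[6] L. DIENING, V. LINGERT, AND T. TSCHERPEL, *Sobolev Stability of the $L^2$-Projection on Hybrid Meshes*, preprint, arXiv:2607.02362, 2026.

[7] L. DIENING, J. STORN, AND T. TSCHERPEL, *On the Sobolev and $L^p$-stability of the $L^2$-projection*, SIAM J. Numer. Anal., 59 (2021), pp. 2571–2607.

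[8] Q. DU AND M. D. GUNZBURGER, *A gradient method approach to optimization-based multidisciplinary simulations and nonoverlapping domain decomposition algorithms*, SIAM J. Numer. Anal., 37 (2000), pp. 1513–1541.

[9] V. GIRAULT AND P.-A. RAVIART, *Finite Element Methods for Navier–Stokes Equations*, Springer-Verlag, Berlin, 1986.

[10] T. GUSTAFSSON, P. RÅBACK, AND J. VIDEMAN, *Mortaring for Linear Elasticity Using Mixed and Stabilized Finite Elements*, arXiv:2209.02418, 2022.

[11] C. KIM, R. D. LAZAROV, J. E. PASCIAK, AND P. S. VASSILEVSKI, *Multiplier spaces for the mortar finite element method in three dimensions*, SIAM J. Numer. Anal., 39 (2001), pp. 519–538.

[12] H. H. KIM AND C.-O. LEE, *A preconditioner for the FETI-DP formulation with mortar methods in two dimensions*, SIAM J. Numer. Anal., 42 (2005), pp. 2159–2175.

[13] P. OSWALD, *A counterexample concerning the $L_2$-projector onto linear spline spaces*, Math. Comp., 77 (2008), pp. 221–226.

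[14] L. R. SCOTT AND S. ZHANG, *Finite element interpolation of nonsmooth functions satisfying boundary conditions*, Math. Comp., 54 (1990), pp. 483–493.

[15] O. STEINBACH, *On the stability of the $L_2$ projection in fractional Sobolev spaces*, Numer. Math., 88 (2001), pp. 367–379.

[16] A. J. WATHEN, *Realistic eigenvalue bounds for the Galerkin mass matrix*, IMA J. Numer. Anal., 7 (1987), pp. 449–457.

[17] J. E. WILKINS, JR., *A note on skewness and kurtosis*, Ann. Math. Statist., 15 (1944), pp. 333–335.

[18] B. I. WOHLMUTH, *A mortar finite element method using dual spaces for the Lagrange multiplier*, SIAM J. Numer. Anal., 38 (2000), pp. 989–1012.
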